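\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Discrete lifetimes with the signatures of Weibull lifetimes: Constructions and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent Weibull lifetimes with a common shape parameter, Marichal and Mathonet expressed probability signatures by a formula whose denominators are the subset sums of the component rates. We ask how many values independent discrete lifetimes without ties must take in order to give exactly the same signature to every semicoherent system built on any subset of the components. If $D$ is the number of distinct subset sums, we show that the answer lies between $\sqrt{D}/2$ and $D^{C}$ values per component, where $C$ is an absolute constant. In particular, Boland's formula holds for all $n$-component systems under suitable independent lifetimes whose supports are pairwise disjoint and of size polynomial in $n$, although this requirement consists of exponentially many equations.
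\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider $n\geqslant 2$ components whose lifetimes $X_1,\ldots,X_n$ have \emph{no ties}, that is, $\Pr(X_i=X_j)=0$ for $i\neq j$. A \emph{semicoherent system} on $[n]=\{1,\ldots,n\}$ is given by a nondecreasing, nonconstant function $\phi\colon 2^{[n]}\to\{0,1\}$. Its \emph{probability signature} is the $n$-tuple whose $k$th entry $p_k$ is the probability that the system stops at the $k$th component failure.

This notion is due to Samaniego \cite{Sam85} in the i.i.d.\ case. In the general case, Marichal and Mathonet \cite{MM11,MM13} proved that
\begin{equation}\label{eq:sig}
p_k=\sum_{|S|=n-k+1}q(S)\,\phi(S)-\sum_{|S|=n-k}q(S)\,\phi(S),
\end{equation}
where the \emph{relative quality function} $q(S)$ is the probability that the components in $S$ outlive all the others. Exchangeable lifetimes give $q(S)=1/\binom{n}{|S|}$, and (\ref{eq:sig}) is then Boland's formula \cite{Bol01}. For independent continuous lifetimes, $q(S)$ is a one-dimensional integral. For independent Weibull lifetimes with c.d.f.'s $1-e^{-\theta_it^{\alpha}}$, this integral was evaluated in \cite{MM11}:
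\begin{equation}\label{eq:weibull}
q(S)=\sum_{B\subseteq[n]\setminus S}(-1)^{|B|}\,\frac{\theta(S)}{\theta(B\cup S)}\qquad(S\neq\varnothing),
\end{equation}
where $\theta(S)=\sum_{i\in S}\theta_i$. We call this the \emph{Weibull model with rates} $\theta_1,\ldots,\theta_n>0$.

When the lifetimes are independent and take finitely many values, the integral becomes a finite sum of products. It is then natural to ask how small such a model can be if it has to reproduce (\ref{eq:weibull}) exactly. We say that two families of lifetimes without ties are \emph{signature equivalent} if every semicoherent system built on any nonempty subset of the components has the same probability signature under both. We denote by $m(\theta)$ the least $m$ such that the Weibull model is signature equivalent to a family of independent lifetimes without ties, each taking at most $m$ values.

Similar questions have been studied for the whole law of the failure order. Babson et al.\ \cite{Bab26} showed that finite supports always suffice to reproduce this law, and Turvey \cite{Tur26} found the dimension of the set of possible laws and asked how large the supports must be. Signature equivalence imposes $n2^{n-1}$ conditions, which are linear in the law of each component, so Carath\'eodory's theorem, applied to one component at a time, gives $m(\theta)=O(n2^n)$. The case of equal rates is related to \emph{go first dice} \cite{For23,Pur24}: it is the weighted version of what Gaven\v{c}iak, Haeupler and Rozho\v{n} \cite{GHR26} call hereditary go-first fairness. For equiprobable faces they note that every prime $p\leqslant n$ must divide the product of the sizes of any $p$ dice, which forces some die to be exponentially large. To our knowledge, no subexponential construction was available with arbitrary weights either.

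In this paper we determine $m(\theta)$ up to a polynomial for all rates. Let
$$
D=\big|\{\theta(S):S\subseteq[n]\}\big|,\qquad n+1\leqslant D\leqslant 2^n,
$$
so that $D-1$ is the number of distinct denominators occurring in (\ref{eq:weibull}). We prove that
\begin{equation}\label{eq:main}
\tfrac12\sqrt{D}\leqslant m(\theta)\leqslant D^{C}
\end{equation}
for an absolute constant $C$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Thus polynomially many values are enough for equal rates (Corollary~\ref{cor:iid}) and for any bounded number of component types. For almost all rates, exponentially many are needed, even if only the function $q$ of the full set of components is prescribed (Proposition~\ref{prop:generic}).

The upper bound is the main result. Its difficulty is that replacing one lifetime by a quadrature rule changes the integrands for all the others, so that successive replacements multiply the sizes. We discretize all the lifetimes at once, within a family of models whose errors span a space of small dimension, and then cancel the error by a topological argument.

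We write $\bfx\bfz$ for the coordinatewise product in $\R^n$ and $x_A=\prod_{i\in A}x_i$. The indicator vector of $S$ is $\one_S$, and $\bfe_i=\one_{\{i\}}$, $\one=\one_{[n]}$.

\section{Lower bounds}

For $j\in[n]$ and $A\subseteq[n]\setminus\{j\}$, put
$$
r_j(A)=\Pr(X_j<X_i\ \,\forall i\in A),\qquad u_j(A)=\Pr(X_i<X_j\ \,\forall i\in A).
$$
The functions $r_j$ were used in \cite{MM13}. In the Weibull model we have $r_j(A)=\theta_j/(\theta_j+\theta(A))$.

\begin{lemma}\label{lem:equiv}
Two families without ties are signature equivalent if and only if they have the same functions $r_j$, and if and only if they have the same functions $u_j$.
\end{lemma}

\begin{proof}
The number $r_j(A)$ is the first signature entry of the system on $A\cup\{j\}$ whose only relevant component is $j$. Conversely, for disjoint $A,B\subseteq[n]\setminus\{j\}$, the probability that $j$ fails after all of $B$ and before all of $A$ is $\sum_{B'\subseteq B}(-1)^{|B'|}r_j(A\cup B')$. Sums of these probabilities give the relative quality function of every subfamily, hence all the signatures by (\ref{eq:sig}). Taking $A=\varnothing$ expresses $u_j$ through $r_j$, and the converse relation is symmetric.
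\end{proof}

We now use the rank method that is standard in algebraic complexity \cite{Nis91}.

\begin{theorem}\label{thm:lower}
Let $Y_1,\ldots,Y_n$ be independent lifetimes without ties that are signature equivalent to the Weibull model. Then every $Y_j$ takes at least $\sqrt D/2$ values.
\end{theorem}

\begin{proof}
Let $D(U)$ be the number of distinct sums $\theta(A)$ with $A\subseteq U$. Adding an element to $U$ at most doubles $D(U)$. Starting from $\varnothing$, add elements of $[n]\setminus\{j\}$ until $D(U)\geqslant\sqrt D/2$. Then $D(U)\leqslant\sqrt D$. For $V=[n]\setminus(U\cup\{j\})$ we have $D\leqslant 2D(U)D(V)$, so $D(V)\geqslant\sqrt D/2$ as well.

Consider the matrix with entries $r_j(A\cup B)$, for $A\subseteq U$ and $B\subseteq V$. If $Y_j$ takes $m$ values, then
$$
\frac{\theta_j}{\theta_j+\theta(A)+\theta(B)}=\sum_t\Pr(Y_j=t)\prod_{i\in A}\Pr(Y_i>t)\prod_{i\in B}\Pr(Y_i>t).
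$$
The right-hand side has rank at most $m$. Once repeated rows and columns are removed, the left-hand side is a multiple of a Cauchy matrix, of rank $\min(D(U),D(V))$.
\end{proof}

\begin{proposition}\label{prop:generic}
Let $k=\lfloor n/2\rfloor$ and $a=\lfloor(k-1)/2\rfloor$. For Lebesgue almost all rates, independent lifetimes without ties whose function $q$ is given by (\ref{eq:weibull}) take altogether at least $\binom ka=\Omega(2^{n/2}/\sqrt n)$ values.
\end{proposition}

\begin{proof}
The expected number of failures that precede all failures in $A$ is
$$
\nu(A)=\sum_{j\notin A}r_j(A)=\sum_{A\subseteq S\neq[n]}q(S).
$$
Consider the matrix with entries $\nu(A\cup(k+B))$, where $A,B\subseteq[k]$, $|A|=a$ and $|B|=a+1$. It depends only on $q$. As above, each value of each lifetime contributes a matrix of rank at most one to it.

In the Weibull model its minors are rational functions of $\theta$, so it suffices to find one real vector $\theta$, positive or not, at which the rank is $\binom ka$. Take $\theta_i=2^i$ and $\theta_{k+i}=\varepsilon-2^i$ for $i\in[k]$, and $\theta_n=1$ if $n$ is odd. Multiply the matrix by $(a+1)\varepsilon$ and let $\varepsilon\to0$. The $(A,B)$ entry tends to $\prod_{i\in B}2^i/\prod_{i\in A}2^i$ if $A\subset B$, and to $0$ otherwise. Up to scaling rows and columns, this is the inclusion matrix of $a$-subsets in $(a+1)$-subsets, whose rank is $\binom ka$ because $2a+1\leqslant k$ \cite{Got66}. Any small $\varepsilon\neq0$ therefore works.
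\end{proof}

\section{Lifetimes as paths}

By a \emph{path} we mean a continuous curve $G$ of bounded variation in $\R^n$. Its \emph{moment vector} $I(G)$ has the coordinates
$$
I(G)_{j,A}=\int G_A\dd G_j\qquad(j\in[n],\ A\subseteq[n]\setminus\{j\}).
$$
It is additive under concatenation and is unchanged if pauses are inserted. For independent lifetimes with continuous c.d.f.'s, the path $F=(F_1,\ldots,F_n)$ satisfies $I(F)_{j,A}=u_j(A)$. The i.i.d.\ case corresponds to the segment from $\zero$ to $\one$, whose moment vector we denote by $I_0$.

A \emph{chain} with $m$ steps is a sequence $P=(\bfx^0,\ldots,\bfx^m)$ in $\R^n$. Its \emph{staircase} goes from each point to the next by changing the coordinates $1,\ldots,n$ in turn. We write $I(P)$ for the moment vector of the staircase, that is,
\begin{equation}\label{eq:chain}
I(P)_{j,A}=\sum_{l=1}^m(x^l_j-x^{l-1}_j)\prod_{i\in A,\,i<j}x^l_i\prod_{i\in A,\,i>j}x^{l-1}_i .
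\end{equation}
The chain is \emph{increasing} if $\bfx^{l-1}\leqslant\bfx^l$ coordinatewise for all $l$. An increasing chain from $\zero$ to $\one$ defines independent lifetimes without ties by
\begin{equation}\label{eq:model}
\Pr\big(Y_j=(l-1)n+j\big)=x^l_j-x^{l-1}_j\qquad(l\in[m]),
\end{equation}
and their functions $u_j$ are given by (\ref{eq:chain}). By Lemma~\ref{lem:equiv}, our task is to find a short chain of this kind with $I(P)=I(F)$.

For $i\neq j$, define a vector $\Omega_{ij}(\bfx)$ as follows. Its $(j,A)$ coordinate is $x_{A\setminus\{i\}}$ if $i\in A$, its $(i,A)$ coordinate is $-x_{A\setminus\{j\}}$ if $j\in A$, and all other coordinates vanish. The closed rectangular path through $\bfx$, $\bfx+s\bfe_i$, $\bfx+s\bfe_i+t\bfe_j$, $\bfx+t\bfe_j$ has moment vector $st\,\Omega_{ij}(\bfx)$. We need the following form of Green's formula.

\begin{lemma}\label{lem:green}
If two paths $G$ and $H$ have the same endpoints and differ only in the $i$th coordinate, then
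$$
I(G)-I(H)=\sum_{j\neq i}\int(G_i-H_i)\,\Omega_{ij}(H)\dd H_j.
$$
\end{lemma}

\begin{proof}
This is immediate for the coordinates $(j,A)$ with $j\neq i$. For $(i,A)$, integrate $\int H_A\dd(G_i-H_i)$ by parts.
\end{proof}

For instance, join $t\one$ to $(t+w)\one$ by raising the coordinates $1,\ldots,i$ in turn and then all the others together. Comparing consecutive values of $i$, we see that the moment vector of the staircase from $t\one$ to $(t+w)\one$ minus that of the segment is
\begin{equation}\label{eq:step}
\sum_{i<j}\int_0^w(w-s)\,\Omega_{ij}\big((t+s)\one+(w-s)\one_{[i-1]}\big)\dd s.
\end{equation}

\section{The i.i.d.\ case and its perturbations}

We begin with three lemmas. The first collects the classical inequalities of Markov and Chebyshev (see \cite{BE95}), which extend to vector values by duality. Put $\kappa=1/(4n^2)$.

\begin{lemma}\label{lem:markov}
Let $f$ be a polynomial of degree at most $n$ with values in a normed space, and let $J$ be a compact interval.
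\begin{enumerate}
\item[(i)] If $s,t\in J$ and $|s-t|\leqslant\kappa|J|$, then $\|f(s)-f(t)\|\leqslant\frac12\max_J\|f\|$. Hence $\max_J\|f\|\leqslant2\sup_Z\|f\|$ whenever every point of $J$ is within $\kappa|J|$ of $Z\subseteq J$.
\item[(ii)] If $s\geqslant\beta>0$, then $\|f(s)\|\leqslant(4s/\beta)^n\max_{[0,\beta]}\|f\|$.
\end{enumerate}
\end{lemma}

A multiaffine function averages to its value at $\zero$ over the $2^n$ sign vectors. The Helmert contrasts achieve the same with $n+1$ points of moderate size, and this is the source of the exponential saving. For $u=0,\ldots,n$, let $\bfg^u$ have $j$th coordinate $0$ if $j<u$, $-u$ if $j=u$, and $1$ if $j>u$. Note that $\bfg^0=\one$.

\begin{lemma}\label{lem:helmert}
If $f$ is affine in each of its $n$ variables, then $\sum_{u=0}^nf(\rho\bfg^u)=(n+1)f(\zero)$ for every $\rho\in\R$.
\end{lemma}

\begin{proof}
Let $A\neq\varnothing$ and $j=\min A$. The product $g^u_A$ equals $1$ for the $j$ indices $u<j$, equals $-j$ for $u=j$, and vanishes for $u>j$. Thus every nonconstant monomial sums to zero.
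\end{proof}

The third lemma turns approximate solutions into exact ones. It is in the spirit of Kane's construction of designs on path-connected spaces \cite{Kan15}.

\begin{lemma}\label{lem:exact}
Let $\B$ be the closed unit ball of a normed space of dimension $d$, where $1\leqslant d\leqslant N$. Let $0<c\leqslant1$ and $M\geqslant16N^2/c$. Suppose that $S_1,\ldots,S_M\subseteq\B$ are path-connected and that each of them contains a point within $c/(8N)$ of any given point of $c\B$. Then $S_1+\cdots+S_M\supseteq\B$.
\end{lemma}

\begin{proof}
By Auerbach's lemma there is a basis $w_1,\ldots,w_d$ of unit vectors whose coordinate functionals have norm one. Put $b=\lfloor M/d\rfloor$, so that $M\leqslant2Nb$ and $b\geqslant8N/c$. Relabel $db$ of the sets as $S_{a,k}$, with $a\in[d]$ and $k\in[b]$. In each remaining set fix a point of norm at most $c/(8N)$, and let $w_0$ be the sum of these points.

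Choose a continuous map $\sigma_{a,k}\colon[0,1]\to S_{a,k}$ that starts within $c/(8N)$ of $-cw_a$ and ends within $c/(8N)$ of $cw_a$, and extend it to $\R$ by constants. For $\mathbf t\in[0,b]^d$ put
$$
\Psi(\mathbf t)=w_0+\sum_{a,k}\sigma_{a,k}(t_a-k+1)\in S_1+\cdots+S_M.
$$
For each $a$, at most one of the arguments lies in $\left]0,1\right[$. Comparing $\sigma_{a,k}$ with the segment from $-cw_a$ to $cw_a$, we get
$$
\Big\|\Psi(\mathbf t)-\sum_ac(2t_a-b)w_a\Big\|\leqslant2N+\frac{Mc}{8N}\leqslant\frac{cb}{2}.
$$
Let $w\in\B$. Since $1\leqslant cb/2$, the $a$th coordinate of $\Psi(\mathbf t)-w$ is nonpositive when $t_a=0$ and nonnegative when $t_a=b$. By the Poincar\'e--Miranda theorem, $\Psi(\mathbf t)=w$ for some $\mathbf t$.
\end{proof}

Given an integer $K\geqslant0$, we set
\begin{equation}\label{eq:param}
N=(K+n)(n+1)^7,\quad M=512n^3N^2,\quad b_0=2^{21}n^{15},\quad\delta=(384n^5M^2)^{-2},
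\end{equation}
and
$$
\omega(\bfx)=\max\Big(1,\ \delta^{-1}\min_{0\leqslant t\leqslant1}\|\bfx-t\one\|_\infty\Big)^n.
$$
The next proposition realizes $I_0$ together with any small correction having $K$ terms.

\begin{proposition}\label{prop:absorb}
Let $w=\sum_{k=1}^Kc_k\,\Omega_{i_kj_k}(\bfx^k)$, where $\sum_k|c_k|\,\omega(\bfx^k)\leqslant\delta$. Then there is an increasing chain $P$ from $\zero$ to $\one$, with $7b_0^2M^2$ steps, such that $I(P)=I_0+w$.
\end{proposition}

\begin{proof}
Put $c=1/(32n^3)$, $\rho_0=\kappa/(6n)$, $h=M^{-2}$ and $\beta=h\rho_0$. Then $M=16N^2/c$ and $\delta=(\kappa\beta/4)^2$. For $\tau\in[0,1]$ and a chain $P$ from $\zero$ to $\one$, let $E(\tau,P)$ be $I(\tau\one+hP)$ minus the moment vector of the segment from $\tau\one$ to $(\tau+h)\one$. By concatenation, it suffices to find increasing chains $P_l$ from $\zero$ to $\one$, with $7b_0^2$ steps each, such that
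\begin{equation}\label{eq:goal}
\sum_{l=0}^{M^2-1}E(lh,P_l)=w.
\end{equation}

\emph{Step 1: a connected family of chains.} Call an increasing chain from $\zero$ to $\one$ \emph{flat} if it has $7b_0^2$ steps, its points are multiples of $\one$, and its increments are at most $\one/b_0$. The flat chains form a compact convex set.

Write $\bfx^k=t_k\one+s_k\bfd^k$, where $t_k\in[0,1]$, $\|\bfd^k\|_\infty\leqslant1$ and $s_k\geqslant0$ is minimal. Let $\mathcal D$ consist of the vectors $\bfd^k$ and $\one_{[i-1]}$, for $k\in[K]$ and $i\in[n]$. To every $\bfd\in\mathcal D$ and $i\neq j$ we attach the loop
$$
\gamma=(\gamma^0,\ldots,\gamma^6)=(\zero,\ \bfd,\ \bfd+\bfe_i,\ \bfd+\bfe_i+\bfe_j,\ \bfd+\bfe_j,\ \bfd,\ \zero).
$$
Consider the polygonal path through the points $(k\xi/6)\one+\bfz\gamma^k$, $k=0,\ldots,6$, followed by $\one$. Dividing each of its seven edges into $b$ equal parts gives a chain $P(\gamma,\xi,b,\bfz)$. We call this chain a \emph{detour} if
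$$
\kappa\leqslant\xi\leqslant1,\qquad b_0\leqslant b\leqslant b_0^2,\qquad\bfz=\rho\bfg^u\ \text{ with }\ 0\leqslant\rho\leqslant\rho_0,\ 0\leqslant u\leqslant n,
$$
and we pad it to $7b_0^2$ steps by repeating its last point. Detours are increasing, because $\|\bfz\|_\infty\leqslant n\rho_0\leqslant\xi/6$. Letting $\rho$ decrease to $0$ deforms a detour into a flat chain. Hence the set $\mathcal P$ of all flat chains and detours is compact and path-connected.

\emph{Step 2: the space of errors.} We claim that
$$
E\big(\tau,P(\gamma,\xi,b,\bfz)\big)=\Phi_\gamma(\tau,\xi,1/b,\bfz),
$$
where $\Phi_\gamma(\tau,\xi,y,\bfz)$ is a polynomial of degree at most $n$ in each of $\tau,\xi,y$ and is affine in each $z_i$. Indeed, the $i$th coordinate of each point of $\tau\one+hP$ is affine in $(\tau,\xi,z_i)$, and each index $i$ occurs at most once in a term of (\ref{eq:chain}). With $y=1/b$, the part number $l\in\{0,\ldots,b-1\}$ of an edge contributes $y$ times a polynomial of total degree at most $n-1$ in $(ly,y)$. Finally, $y\sum_{l<b}(ly)^k$ is a polynomial of degree at most $k$ in $y$. This proves the claim.

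Letting $b\to\infty$, we see that the value $y=0$ corresponds to the polygonal path itself. For $\xi=0$ and $\bfz=\rho\one$, the two edges in direction $\bfd$ cancel, and the last edge cancels with the subtracted segment. Only the square remains, so
\begin{equation}\label{eq:square}
\Phi_\gamma(\tau,0,0,\rho\one)=(h\rho)^2\,\Omega_{ij}(\tau\one+h\rho\bfd).
\end{equation}

Let $W$ be the span of the coefficients of the polynomials $\Phi_\gamma(\tau,\xi,y,\rho\bfg^u)$ in $(\tau,\xi,y,\rho)$, over all $\gamma$ and $u$. Then
$$
1\leqslant\dim W\leqslant(K+n)n^2(n+1)^5\leqslant N.
$$
Each of the four variables takes more than $n$ admissible values, so $W$ is spanned by the vectors $E(\tau,P)$ with $\tau\in[0,1]$ and $P$ a detour. We give $W$ the norm whose unit ball $\B$ is the convex hull of these vectors and their negatives.

\emph{Step 3: the target and the flat chains are small.} Apply Lemma~\ref{lem:markov}(i) to $\Phi_\gamma(\tau,\xi,y,\rho\one)$ twice: first in $y$, with $J=[0,1/b_0]$ and $Z=\{1/b:b_0\leqslant b\leqslant b_0^2\}$, and then in $\xi$, with $J=[0,1]$ and $Z=[\kappa,1]$. By (\ref{eq:square}), the vectors $\Omega_{ij}(\tau\one+s\bfd)$ lie in $W$ and have norm at most $4/s^2$ for $\tau\in[0,1]$ and $0<s\leqslant\beta$. Two further applications, from $[\kappa\beta,\beta]$ to $[0,\beta]$ in $s$ and from $[0,1]$ to $[0,1+h]$ in $\tau$, give
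\begin{equation}\label{eq:flux}
\|\Omega_{ij}(\tau\one+s\bfd)\|\leqslant\frac{16}{(\kappa\beta)^2}=\frac1\delta\qquad(\bfd\in\mathcal D,\ 0\leqslant\tau\leqslant1+h,\ 0\leqslant s\leqslant\beta).
\end{equation}
Since $\delta\leqslant\beta/4$, this bound and Lemma~\ref{lem:markov}(ii) yield $\|\Omega_{ij}(\bfx^k)\|\leqslant\omega(\bfx^k)/\delta$. Therefore $w\in\B$.

If $P$ is flat, the step sizes of $\tau\one+hP$ sum to $h$ and are at most $h/b_0\leqslant\beta$. By (\ref{eq:step}) and (\ref{eq:flux}), we have $E(\tau,P)\in W$ and
\begin{equation}\label{eq:flat}
\|E(\tau,P)\|\leqslant\frac{n^2h^2}{4b_0\delta}=\frac{384^2}{2^{23}n^3}\leqslant c.
\end{equation}
Thus each set $\mathcal E(\tau)=\{E(\tau,P):P\in\mathcal P\}$ is a compact path-connected subset of $\B$.

\emph{Step 4: errors can be produced in every direction.} For $k=0,\ldots,M-1$, put
$$
S_k=\frac1M\sum_{l=0}^{M-1}\mathcal E\Big(kh+\frac lM\Big)\subseteq\B.
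$$
We show that the convex hull of $S_k$ contains $c\B$. Let $f$ be a linear functional of norm one on $W$. By definition of the norm, $|f(E(\tau_0,P))|=1$ for some $\tau_0\in[0,1]$ and some detour $P$. By Lemma~\ref{lem:markov}(i), we have $|f(E(\tau,P))|\geqslant1/2$ for all $\tau$ in an interval $J\subseteq[0,1]$ of length $\kappa$.

Fix $\tau\in J$ and consider the $n+1$ detours obtained from $P$ by varying $u$. By Lemma~\ref{lem:helmert} and (\ref{eq:flat}), the corresponding values of $f(E(\tau,\cdot))$ have sum at least $-(n+1)c\geqslant-1/4$. One of them has absolute value at least $1/2$, so one of them is at least $1/(4n)$. Hence the maximum of $f$ on $\mathcal E(\tau)$ is at least $1/(4n)$ for $\tau\in J$. For any other $\tau$, it is at least $-c$ by (\ref{eq:flat}). Since $\kappa M$ is an integer, $J$ contains at least $\kappa M$ of the points $kh+l/M$. Consequently,
$$
\max_{S_k}f\geqslant\frac{\kappa}{4n}-c=c,
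$$
and the assertion follows by separation.

\emph{Step 5: conclusion.} By the Shapley--Folkman lemma \cite{Sta69}, a point in the convex hull of a sum of subsets of $W$ is a sum of points of their convex hulls, all but at most $\dim W$ of which belong to the sets themselves. Hence every point of $c\B$ is within $2N/M=c/(8N)$ of a point of $S_k$. The sets $S_k$ are path-connected, so Lemma~\ref{lem:exact} gives $w/M\in S_0+\cdots+S_{M-1}$. This is (\ref{eq:goal}).
\end{proof}

Taking $K=0$ and using (\ref{eq:model}), we obtain the following result.

\begin{corollary}\label{cor:iid}
There are $n$ independent lifetimes, with pairwise disjoint supports of size $O(n^{68})$, that are signature equivalent to continuous i.i.d.\ lifetimes. For these lifetimes, Boland's formula holds for every semicoherent system on every nonempty subset of the components.
\end{corollary}

\section{Weibull lifetimes with arbitrary rates}

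We now cut the Weibull path into nearly straight arcs and apply Proposition~\ref{prop:absorb} to each of them. The tails are treated separately, so that the bound does not depend on the ratios of the rates.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $m(\theta)\leqslant D^C$ for every $n\geqslant2$ and all positive rates $\theta_1,\ldots,\theta_n$.
\end{theorem}

\begin{proof}
After a change of time and of labels, we may assume that $F_i(t)=1-e^{-\theta_it}$ and $\theta_1\geqslant\cdots\geqslant\theta_n$. Take $K=D^4$ in (\ref{eq:param}), and put
$$
L=1/\delta,\qquad\varepsilon=\delta/(4n^2),\qquad t_i=L/\theta_i.
$$
Both $L$ and $1/\varepsilon$ are integers bounded by a fixed power of $D$. When a vector is written as an integral of vectors $\Omega_{ij}(\bfx)$ against a signed measure, we call the integral of $\omega(\bfx)$ against the total variation of that measure the \emph{cost} of the representation.

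\emph{Step 1: truncation.} Let $F^{(i)}$ be the path that follows $F$, except that for each $l\leqslant i$, in this order, it pauses at time $t_l$ and raises its $l$th coordinate to $1$, where that coordinate remains. Applying Lemma~\ref{lem:green} to $F^{(i-1)}$ and $F^{(i)}$, we obtain
\begin{equation}\label{eq:tails}
I(F)=I(F^{(n)})+\sum_{i=1}^nR_i,\qquad R_i=-\sum_{j>i}\int_{t_i}^\infty e^{-\theta_it}F_j'(t)\,\Omega_{ij}\big(F^{(i)}(t)\big)\dd t.
\end{equation}

\emph{Step 2: the arcs.} Cut $[0,t_n]$ at the points $k\varepsilon/\theta_l$, for $l\in[n]$ and $k=0,\ldots,L/\varepsilon$. This gives at most $nL/\varepsilon$ intervals. The path $F^{(n)}$ consists of one arc over each interval and of $n$ segments parallel to the axes. Each of these segments is the staircase of an increasing chain with one step.

Fix an interval $J=[t_*,t_*+\ell]$ of the subdivision. Call $l$ \emph{active} if $J\subseteq[0,t_l]$, in which case $\theta_l\ell\leqslant\varepsilon$. The other coordinates are equal to $1$ on the arc over $J$. If this arc goes from $\bfa$ to $\bfa+\bfv$, it can be written $\bfa+\bfv G(s)$, $s\in[0,1]$, where
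$$
G_l(s)=\frac{1-e^{-\theta_l\ell s}}{1-e^{-\theta_l\ell}}\ \text{ if $l$ is active},\qquad G_l(s)=s\ \text{ otherwise}.
$$
Expanding the products in the definition of $I$, we get a linear map $\Lambda_J$ such that $I(\bfa+\bfv H)=\Lambda_JI(H)$ for every path or chain $H$. Applied to a unit square, this identity gives
\begin{equation}\label{eq:affine}
\Lambda_J\,\Omega_{ij}(\bfx)=v_iv_j\,\Omega_{ij}(\bfa+\bfv\bfx).
\end{equation}

Let $H^i(s)=(G_1(s),\ldots,G_{i-1}(s),s,\ldots,s)$. By Lemma~\ref{lem:green},
\begin{equation}\label{eq:arc}
I(G)-I_0=\sum_{i\neq j}\int_0^1\big(G_i(s)-s\big)\,\Omega_{ij}\big(H^i(s)\big)\dd H^i_j(s).
\end{equation}
Concavity and the inequality $x/(1-e^{-x})\leqslant1+x$ give $s\leqslant G_l(s)\leqslant s+\varepsilon$. Hence $\omega(H^i(s))=1$, and the cost of (\ref{eq:arc}) is at most $n^2\varepsilon=\delta/4$.

\emph{Step 3: the tails.} Fix $i$. Since $1/\theta_i$ is a cut point, some interval $J(i)\subseteq[0,1/\theta_i]$ of the subdivision has a length $\ell$ such that
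$$
\mu:=\theta_i\ell\geqslant\frac{\varepsilon}{nL}\geqslant L^{-3}.
$$
We use the notation of Step 2 for this interval, on which all $l\geqslant i$ are active. For $t>t_i$ we have $F^{(i)}(t)=\bfa+\bfv\bfx(t)$, where $x_l(t)=0$ for inactive $l$ and, for active $l$,
$$
x_l(t)=\frac{1}{1-e^{-\theta_l\ell}}\quad(l\leqslant i),\qquad x_l(t)=\frac{1-e^{-\theta_l(t-t_*)}}{1-e^{-\theta_l\ell}}\quad(l>i).
$$
The first expression is at most $2/\mu\leqslant t/\ell$, and the second is at most $t/\ell$ by concavity. Therefore $\omega(\bfx(t))\leqslant(L^4\theta_it)^n$. By (\ref{eq:affine}), we have $R_i=\Lambda_{J(i)}\widehat R_i$, where
\begin{equation}\label{eq:rhat}
\widehat R_i=-\sum_{j>i}\int_{t_i}^\infty\frac{e^{-\theta_it}F_j'(t)}{v_iv_j}\,\Omega_{ij}\big(\bfx(t)\big)\dd t.
\end{equation}
The densities are decreasing, so $v_j\geqslant\ell F_j'(t)$ and $v_i\geqslant\mu/e$. The cost of (\ref{eq:rhat}) is thus at most
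$$
\frac{en}{\mu^2}\,L^{4n}\int_L^\infty s^ne^{-s}\dd s\leqslant2en\,L^{5n+6}e^{-L}\leqslant\frac{\delta}{2n}.
$$
Here we used $L\geqslant(384n^5)^2$, which gives $4en^2\leqslant L$ and $(5n+8)\ln L\leqslant9n\sqrt L\leqslant L$.

\emph{Step 4: reduction to $K$ terms.} For each interval $J$, put
$$
w_J=I(G)-I_0+\sum_{i\,:\,J(i)=J}\widehat R_i.
$$
By Steps 2 and 3, this vector has a representation of cost at most $\delta$. For fixed $i$ and $j$, the coordinates of $\Omega_{ij}(H^i(s))$ are linear combinations of the $(n+1)D$ functions $s^ke^{-\theta(S)\ell s}$, where $0\leqslant k\leqslant n$. Those of $\Omega_{ij}(\bfx(t))$ are linear combinations of the $D$ functions $e^{-\theta(S)t}$. The vectors used in the representation therefore span a space of dimension at most $n^2(n+2)D<K$.

Up to the factor given by its cost, $w_J$ is the mean of a probability measure on the corresponding vectors $\pm\Omega_{ij}(\bfx)/\omega(\bfx)$. In finite dimension such a mean lies in the convex hull of these vectors. By Carath\'eodory's theorem, $w_J$ has a representation with $K$ terms and cost at most $\delta$.

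Proposition~\ref{prop:absorb} now provides an increasing chain $P_J$ with $I(P_J)=I_0+w_J$. The chain $\bfa+\bfv P_J$ is increasing and has the same endpoints as the arc over $J$. Its moment vector is that of the arc plus $\sum_{i:J(i)=J}R_i$. Replacing every arc in this way and using (\ref{eq:tails}), we obtain an increasing chain from $\zero$ to $\one$ with moment vector $I(F)$. It has at most $n+7b_0^2M^2nL/\varepsilon$ steps, which is bounded by a fixed power of $D$ since $D\geqslant n+1\geqslant3$. We conclude by (\ref{eq:model}) and Lemma~\ref{lem:equiv}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] By (\ref{eq:main}), a sequence of Weibull models has discrete equivalents of size polynomial in $n$ if and only if $D$ is polynomially bounded. If there are $k$ distinct rates, then $D\leqslant(1+n/k)^k$. If the rates are integers, then $D\leqslant1+\theta([n])$. On the other hand, there are rates arbitrarily close to $(1,\ldots,1)$ with $D=2^n$, and for them $m(\theta)\geqslant2^{n/2-1}$.

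\item[(b)] Adding independent uniform variables on $[0,1/2]$ to the lifetimes (\ref{eq:model}) does not change their order. Our examples thus also exist in the absolutely continuous setting of \cite{MM11}, with piecewise constant densities and with no instant at which two components are both liable to fail.

\item[(c)] The functions $r_j$ determine the Barlow--Proschan importance index of every semicoherent system \cite{MM13}. The discrete models therefore reproduce these indices too.

\item[(d)] The exponent $C$ given by the proof is large, and we have not determined its best value. The probabilities in (\ref{eq:model}) are real numbers obtained from an existence theorem. Finally, signature equivalence does not prescribe the whole law of the failure order, and we do not know whether supports of polynomial size can make that law exactly uniform.
\end{enumerate}
\end{remark}

\end{document}
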